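# Normalized maximum likelihood and existence of the MLE in the β-model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The complexity of a discrete statistical model is measured by the sum of its maximized likelihoods over the sample space. For the β-model of random graphs, we ask what share of this sum comes from samples for which the maximum likelihood estimator (MLE) exists, rather than from the boundary of the polytope of degree sequences. With $n$ nodes and $N\le \mathrm e^{cn}$ observations per pair of nodes, we show that the share is $\exp\{-\Theta(n/\sqrt N)\}$. It tends to one if and only if $N/n^2\to\infty$. For fixed $N$ we obtain an expansion of the minimax regret with an exponentially small error, and we show that under the normalized maximum likelihood distribution the expected number of estimable edge probabilities is only linear in $n$.

*Key words and phrases:* β-model, polytope of degree sequences, normalized maximum likelihood, minimax regret, facial sets.

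## 1. Introduction

The β-model is the exponential family of random graphs whose sufficient statistic is the degree sequence. Chatterjee, Diaconis and Sly (2011) proved that, for bounded parameters, its MLE exists with high probability and is consistent, and Yan and Xu (2013) proved asymptotic normality. Rinaldo, Petrović and Fienberg (2013), henceforth RPF, allowed each pair of nodes to be observed several times. They showed that the MLE exists exactly when the normalized degree sequence is interior to the polytope of degree sequences $P_n$, and that otherwise the face containing it determines which edge probabilities are estimable. Karwa and Slavković (2016) gave an efficient test for existence. Vojnović and Wang (2026) found sufficient conditions with the optimal dependence on a uniform bound for the edge probabilities.

RPF suggest two ways of gauging the complexity of the model: the number of faces of $P_n$, and the amount of data needed for the MLE to exist. Information theory has a measure of its own, the sum of the maximized likelihood over all samples. Its logarithm is the minimax regret, and its terms define the *normalized maximum likelihood* (NML) distribution [Shtarkov (1987), Grünwald (2007)]. The classical approximation of this sum, due to Rissanen (1996), rests on the asymptotic normality of the MLE and treats the boundary as negligible.

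In this article we ask how these measures are related. *How much of the complexity of the β-model lies on the boundary of $P_n$, and how many observations does it take for the boundary to become negligible?* Counting faces does not answer this, because the samples carry very unequal weights. Our results, for $N$ observations per pair of nodes, are the following.

- The samples for which the MLE exists carry a share $\exp\{-\Theta(n/\sqrt N)\}$ of the complexity. For a single graph the share is exponentially small, and the boundary becomes negligible only when each pair is observed many more than $n^2$ times.
- Under the NML distribution, the face containing the data has expected codimension of order $n/\sqrt N$. For fixed $N$, the expected number of estimable edge probabilities is linear in $n$.
- For fixed $N$, the minimax regret equals $\log n!$ plus an affine function of $n$, up to an exponentially small error.

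Section 2 introduces the model and its NML distribution. Section 3 states the main results and compares them with earlier work. Section 4 describes the boundary of $P_n$, and Section 5 states the finite sample bounds on which the results rest. Section 6 discusses extensions, and Section 7 contains the proofs. The letters $c$, $C$ and $n_0$ denote positive absolute constants whose values may change from line to line.

## 2. The β-model and its normalized maximum likelihood

A *dyad* is an unordered pair $e=\{i,j\}$ of distinct nodes in $\{1,\dots,n\}$. For $u\in\mathbb R^n$ we write $u_e=u_i+u_j$. Each dyad is observed in $N$ trials, and a *sample* $x$ records the number $x_e=x_{ij}=x_{ji}\in\{0,\dots,N\}$ of trials in which the edge is present. With $\sigma(\theta)=1/(1+\mathrm e^{-\theta})$, the model is
$$
p_\beta(x)=\prod_e f_{\beta_e}(x_e),\qquad f_\theta(z)=\binom Nz\sigma(\theta)^z\sigma(-\theta)^{N-z},\qquad \beta\in\mathbb R^n .
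$$
The sufficient statistic is $d(x)$, where $d_i(x)=\sum_{e\ni i}x_e$. We will often use that
$$
\partial_\theta^2\log f_\theta(z)=-N\sigma'(\theta),\qquad \tfrac14\mathrm e^{-|\theta|}\le\sigma'(\theta)\le \mathrm e^{-|\theta|}.
$$

The polytope $P_n$ is the Minkowski sum of the segments joining $0$ to the indicator vectors of the dyads. Its normal cone at $d(x)/N$ is therefore
$$
\mathcal C(x)=\{u\in\mathbb R^n:\ x_e=N\text{ whenever }u_e>0,\ \ x_e=0\text{ whenever }u_e<0\}.
$$
Put
$$
\kappa(x)=\dim\mathcal C(x),\qquad \mathcal F(x)=\{e:\ u_e=0\text{ for all }u\in\mathcal C(x)\}.
$$
Then $\kappa(x)$ is the codimension of the smallest face containing $d(x)/N$. By Theorem 3.1 of RPF, for $n\ge3$ the MLE exists if and only if $\kappa(x)=0$. The set $\mathcal F(x)$ is the *facial set* of RPF: it consists of the dyads whose probabilities are estimable.

The maximized likelihood, its sum and the NML distribution are
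$$
L(x)=\sup_\beta p_\beta(x),\qquad Z_n=\sum_xL(x),\qquad Q(x)=L(x)/Z_n .
$$
We suppress their dependence on $N$. The *weight* of a set $\mathcal X$ of samples is $\sum_{x\in\mathcal X}L(x)$.

The weight has two standard interpretations. First, its logarithm is the minimax regret $\min_P\max_{x\in\mathcal X}\log\{L(x)/P(x)\}$, where $P$ ranges over all distributions. Thus $-\log Q(\text{the MLE exists})$ is exactly the regret that the boundary adds. Second, it is the supremum of $\sum_{\beta\in\Theta}\mathbb P_\beta\{x\in\mathcal X,\ \tilde\beta(x)=\beta\}$ over finite sets $\Theta$ and estimators $\tilde\beta$ [compare Issa, Wagner and Kamath (2020)]. In this sense it counts the distributions that the samples in $\mathcal X$ can tell apart.

## 3. Existence of the MLE under the NML distribution

**Theorem 3.1.** *There are absolute constants $c,C,n_0$ such that, for $n\ge n_0$ and $1\le N\le \mathrm e^{cn}$:*

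(i) $\ \mathrm e^{-Cn/\sqrt N}\le Q(\text{the MLE exists})\le \mathrm e^{-cn/\sqrt N}$;

(ii) $\ cn/\sqrt N\le\mathbb E_Q\,\kappa\le Cn/\sqrt N$;

(iii) $\ n!\,(c\sqrt N)^n\le Z_n\le n!\,(C\sqrt N)^n$.

*The lower bound in* (i) *and the upper bounds in* (ii) *and* (iii) *hold for every $N$.*

Part (i) immediately gives the threshold.

**Corollary 3.2.** *Let $n\to\infty$ and $N=N(n)$. Then $Q(\text{the MLE exists})$ tends to $1$ if and only if $N/n^2\to\infty$, and tends to $0$ if and only if $N/n^2\to0$.*

### 3.1. Regret and parameter estimability for fixed $N$

When $N$ is fixed, as in the random graph case $N=1$, more can be said.

**Theorem 3.3.** *For every $N\ge1$ there are constants $\rho_N\in(0,\log2)$, $\alpha_N,\tau_N>0$ and $\theta_N\in(0,1)$ such that, as $n\to\infty$,*
$$
Z_n=\alpha_N\,n!\,\rho_N^{-n}\,\{1+O(\theta_N^n)\},\qquad \mathbb E_Q|\mathcal F|=\tau_Nn+O(1).
$$

The number $\rho_N$ is the positive root of $2\mathrm e^{-z}=1+\mathcal B(z)$, where $\mathcal B$ is a generating function defined in the proof. Each vertex of $P_n$ has weight one, and the number of vertices is of order $n!\,(\log2)^{-n}$ [Beissinger and Peled (1987)]. Hence the vertices, like the interior, carry an exponentially small share. The complexity lies on the faces of intermediate dimension.

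### Discussion and comparison with previous work

Theorem 3.1 is compatible with the results cited in Section 1, which concern data drawn from a single $p_\beta$. It shows that the parameters usually considered make up a very small part of the model. Indeed, by Lemma 7.1 and Hadamard's inequality, the samples whose MLE satisfies $\|\hat\beta\|_\infty\le b$, where $b\ge1$, have weight at most $(Cb)^n(nN)^{n/2}$. For fixed $b$ these correspond to the tame degree sequences of Barvinok and Hartigan (2013). By part (iii), their share is at most $(Cb/\sqrt n)^n$.

The closest computation for networks is that of Giuffrida, Squartini, Grünwald and Garlaschelli (2023). They evaluate the NML for binary matrices whose sufficient statistic is the total sum or the vector of row sums, so that the model is a product of binomials. For $n$ binomials with $m\ge2$ trials each, the interior has share $\exp\{-\Theta(n/\sqrt m)\}$. A node of the β-model takes part in about $nN$ trials, so this analogy would put the threshold at $N\asymp n$. The true threshold is $n^2$ because, under $Q$, the fitted parameters are widely spread, and many nodes receive information from only a few dyads.

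For general logistic regression, Dowty (2014) studies the Fisher volume and the polyhedral structure of the boundary. Chardon, Pathak and Zhivotovskiy (2026) bound the sum of maximized likelihoods for extremal designs, using that every separable outcome contributes one. For fixed $N$, that observation and a count of degree sequences already give (iii). Such estimates are accurate only to a factor $\mathrm e^{O(n)}$, so they do not decide whether the interior or the boundary dominates.

The decomposition used for Theorem 3.3 is, for $N=1$, the canonical decomposition of Tyshkevich (2000), and Stanley (1991) enumerated the faces of $P_n$ with related generating functions. The plan of proving that indecomposable objects have a strictly smaller growth rate is borrowed from the theory of self-avoiding walks [Kesten (1963), Chayes and Chayes (1986)]. Our contribution is to establish such a gap for likelihood weights and to find its order in $N$.

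## 4. The boundary of $P_n$

A nonzero vector $y\in\{-1,0,1\}^n$ divides the nodes into the sets $S$, $T$ and $R$ on which it equals $1$, $-1$ and $0$. Its *size* is $|S\cup T|$, and it is *proper* if $R\neq\varnothing$. We call $S\cup T$ the *upper side* and $R$ the *lower side*. Two such vectors are *nested* if one is obtained from the other by setting some coordinates to zero.

A dyad is *crossing* if $y_e\ne0$. The noncrossing dyads are those between $S$ and $T$ and those inside $R$. An *upset* is a trial on a crossing dyad that disagrees with $y$: an absent edge when $y_e>0$, or a present edge when $y_e<0$. Let $x^y$ be the sample obtained from $x$ by reversing all upsets. The slack
$$
g_y(x)=N\sum_e\max(y_e,0)-y^\top d(x)
$$
counts the upsets, each with multiplicity $|y_e|\in\{1,2\}$. We say that $y$ is a *cut* of $x$ if $g_y(x)=0$, that is, if $y\in\mathcal C(x)$.

For $i\in S$ and $i\in T$, respectively, put
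$$
h_i=\frac1N\sum_{j\in T}x_{ij},\qquad h_i=\frac1N\sum_{j\in S}(N-x_{ij}).
$$
For $i\in R$ put
$$
h_i^+=\frac1N\sum_{j\in R\setminus\{i\}}(N-x_{ij}),\qquad h_i^-=\frac1N\sum_{j\in R\setminus\{i\}}x_{ij},\qquad h_i=\min(h_i^+,h_i^-).
$$
These numbers involve only noncrossing dyads, so they are the same for $x$ and $x^y$. Finally, let $\nu(u)$ be the number of distinct nonzero values among $|u_1|,\dots,|u_n|$.

**Lemma 4.1.** *Let $x$ be a sample.*

(a) *The cone $\mathcal C(x)$ is preserved when an odd nondecreasing function is applied to all coordinates. On $\mathcal C(x)$ we have $\nu\le\kappa(x)$, with equality on a dense subset. The sample has at least $\kappa(x)$ cuts, and at least $\kappa(x)-1$ proper cuts.*

(b) *We have $L(x)=\sup_\beta\prod_{e\in\mathcal F(x)}f_{\beta_e}(x_e)$. If $y$ is a cut of $x$, define $L$, $\kappa$ and $\mathcal F$ for the restrictions of $x$ to $S\times T$ and to $R$ by the formulas of Section 2. Then $L(x)$ is the product, $\kappa(x)$ the sum and $\mathcal F(x)$ the union of their values on these two pieces.*

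(c) *Let $y,y'$ be proper cuts of $x$ that are not nested. Then $I=R'\setminus R$ and $I'=R\setminus R'$ are nonempty, and $y=y'$ outside $I\cup I'$. The entries of $y$ on $I$ and of $y'$ on $I'$ all have the same sign. Moreover, the numbers $h_i$ computed for $y$ vanish on $I\cup I'$.*

## 5. Finite sample bounds

We prove Theorem 3.1 through upper and lower bounds on the derivative of
$$
G(q)=\mathbb E_Q\,q^{\kappa},\qquad 0\le q\le1.
$$
Note that $G(1)=1$ and $G(0)=Q(\text{the MLE exists})$. The upper bound comes from adding upsets to a cut, which gains a factor of order $\sqrt N$ in weight.

**Lemma 5.1.** *Let $n\ge3$ and $\lambda=224\,n/\sqrt N$. The expected number of cuts under $Q$ is at most $\lambda$, and $Z_n\ge n\sqrt N\,Z_{n-1}/28$. If $N\ge48$, then $G'(q)\le\lambda G(q)$ for $0<q\le1$.*

For the lower bound we need many places at which a cut can be created at a cost of order $\sqrt N$. We locate them with a fitted parameter.

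Let $\beta(x)$ be the unique maximizer of $\log p_\beta(x)-\epsilon\|\beta\|_2^2$. As $\epsilon\downarrow0$, its likelihood tends to $L(x)$. Also $\epsilon\|\beta(x)\|_2^2$ stays bounded, so the score $2\epsilon\beta(x)$ tends to zero. We fix $\epsilon$ so small that, for every $x$,
$$
p_{\beta(x)}(x)\ge \tfrac12L(x),\qquad \|d(x)-\mathbb E_{\beta(x)}d\|_1\le\tfrac14. \tag{1}
$$
By uniqueness, nodes of equal degree have equal coordinates in $\beta(x)$.

Write $\beta_i=s_ir_i$, where $r_i=|\beta_i|$ and $s_i=\pm1$ is the *sign* of node $i$ (take $s_i=1$ if $\beta_i=0$). Let $\zeta_1<\dots<\zeta_M$ be the distinct values of $\lfloor r_i\rfloor$. The *levels* are the sets $V_a=\{i:\lfloor r_i\rfloor=\zeta_a\}$, and the *gaps* are $\gamma_a=\zeta_a-\zeta_{a-1}$, with $\zeta_0=0$.

An index $a$ defines the vector $y_i=s_i\mathbf 1\{r_i\ge\zeta_a\}$. Relative to $a$, a node $i\in V_b$ has *distance* $\Delta_i=|r_i-\zeta_a|$. Its *depth* is $\delta_i=b-a+1$ if $b\ge a$, and $\delta_i=a-b$ if $b<a$. Given positive integers $A$ and $K$, we call $a$ *regular* if:

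- (R1) for every integer $k\ge1$, at most $Ak$ nodes have depth at most $k$;
- (R2) for every integer $k\in[A,n/A]$, each side has at least $k/A$ nodes of each sign with depth at most $k$;
- (R3) either $N<\mathrm e^K$, or $\Delta_i\le AK$ for all nodes of depth at most $A$.

**Lemma 5.2.** *We have $Z_n\le n!\,(C\sqrt N)^n$. Moreover, there are absolute constants $A$ and $K$ such that, for $n\ge n_0$ and $N\le \mathrm e^n$, with $Q$-probability at least $1-3\mathrm e^{-n}$ the vector $\beta(x)$ has at least $cn$ regular indices.*

Fix these $A$ and $K$. For a cut $y$ of a sample $x'$, let $\mathcal X(x',y)$ be the set of samples $x$ such that $x^y=x'$ and $y$ is defined by a regular index of $\beta(x)$.

**Lemma 5.3.** *There is an absolute constant $q_0\in(0,1)$ such that, for $n\ge n_0$, $N\le \mathrm e^{cn}$ and $q_0\le q\le1$,*
$$
\sum_{x\in\mathcal X(x',y)}L(x)\,q^{\kappa(x)}\le C\sqrt N\,L(x')\,q^{\kappa(x')}.
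$$
*For each $x'$, the set $\mathcal X(x',y)$ is nonempty for at most $C\kappa(x')$ cuts $y$.*

## 6. Discussion and extensions

We have shown that the faces of $P_n$ account for almost all of the complexity of the β-model as long as $N$ is small compared with $n^2$. One consequence concerns model selection. A description length normalized only over the samples for which the MLE exists is too short by an amount of order $n/\sqrt N$. For a single graph, this is of the same order as the number of parameters.

We have not found a closed form for $\rho_N$, nor shown that the share in Theorem 3.1(i) converges when $N/n^2$ has a finite positive limit. It would also be of interest to know whether the same threshold holds when $\beta$ is drawn from the Jeffreys prior, and what replaces it for unequal numbers of trials or for the $p_1$ model.

## 7. Proofs

**Proof of Lemma 4.1.** (a) If $\varphi$ is odd and nondecreasing, then $\varphi(u_i)+\varphi(u_j)>0$ implies $u_i+u_j>0$, and likewise for the reverse inequalities. This proves the first claim.

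In particular, for $u\in\mathcal C(x)$ the vectors $(\operatorname{sign}(u_i)\mathbf 1\{|u_i|\ge t\})_i$, $t>0$, include $\nu(u)$ linearly independent cuts, and at most one of these is not proper. Hence $\nu(u)\le\kappa(x)$. The set $\{\nu<\kappa(x)\}$ is a finite union of subspaces of dimension less than $\kappa(x)$, so its complement is dense in $\mathcal C(x)$.

(b) A point $u$ in the relative interior of $\mathcal C(x)$ has $u_e\ne0$ exactly when $e\notin\mathcal F(x)$. Along $\beta+tu$, as $t\to\infty$, the factors of these dyads tend to one and the others are constant. This gives the formula for $L(x)$. The same argument along $\beta+ty$ gives the factorization.

Next, $\mathcal C(x)$ is contained in the product of the cones of the two pieces. If $u$ is in that product, then $u+ty\in\mathcal C(x)$ for large $t$. So the two cones have the same linear span, which gives the claims about $\kappa$ and $\mathcal F$.

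(c) No dyad has $y_ey'_e<0$. Suppose that $y_i=1$ and $y_i'=-1$, and take $j\in R$ and $l\in R'$. The dyad $\{i,j\}$ forces $y'_j=1$, and $\{i,l\}$ forces $y_l=-1$. Then $j\neq l$, and $e=\{j,l\}$ has $y_ey_e'=-1$, a contradiction. By symmetry, $y$ and $y'$ agree wherever both are nonzero. As they are not nested, $I$ and $I'$ are nonempty.

For $i\in I$ and $j\in I'$, the dyad $\{i,j\}$ shows that $y_i=y'_j$. Suppose the common sign is positive, so that $T=T'$. Since $y'$ is a cut, $x_{il}=0$ for $i\in I$ and $l\in T$, and $x_{jl}=N$ for $j\in I'$ and $l\in R\setminus\{j\}$. Thus $h_i=h_j^+=0$. The other sign is symmetric. ∎

**Proof of Lemma 5.1.** *Step 1: Balanced cuts.* Let $y$ be a cut of $x'$. Call $(x',y)$ *balanced* if $|R|\le1$, or if for all $j\in R$
$$
h_i+h_j^+\ge\tfrac12\quad(i\in S),\qquad h_i+h_j^-\ge\tfrac12\quad(i\in T).
$$
Suppose $|R|\ge2$. With $\min\varnothing=\infty$, we have
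$$
\min_Sh+\min_Th\ge1,\qquad \min_Rh^++\min_Rh^-\ge1,
$$
because the dyad joining the two minimizers contributes $1$ to the sum. If the minimizers in $R$ coincide, the second sum is $|R|-1$. So in each sum one term is at least $1/2$.

Replacing $x'_e$ by $N-x'_e$ inside $R$ exchanges $h^+$ and $h^-$. By Lemma 4.1(b) this involution preserves $L$ and $\kappa$. At least one of the two pairs that it matches is balanced.

*Step 2: Near cuts.* Call $y$ a *near cut* of $x$ if $g_y(x)<N/2$ and $(x^y,y)$ is balanced. Every near cut is a cut of the sample $\bar x$ obtained by rounding each $x_e$ to the nearer of $0$ and $N$, with ties rounded down.

There is at most one near cut of each size $k\le n-2$. Two distinct ones would not be nested. By Lemma 4.1(c) for $\bar x$, and by symmetry, we could then assume that there are $i\in S\cap R'$ and $j\in R\cap S'$. Now
$$
d_i(x^y)-d_j(x^y)=N(h_i+h_j^+)\ge N/2,
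$$
and there are fewer than $N/2$ upsets, so $d_i(x)>d_j(x)$. The same argument for $y'$ gives the reverse inequality, a contradiction.

A cut of $\bar x$ with $R=\{j\}$ is determined by $j$, so there are at most $n$ of these. Two cuts with $R=R'=\varnothing$ satisfy $|S\setminus S'|\le1$. Hence $|S|$ takes at most two values, and the sets $S$ of one size have equidistant indicator vectors. This leaves at most $2(n+1)$ such cuts. In total, $x$ has at most $4n$ near cuts.

*Step 3: Adding upsets.* We claim that, if $y$ is a cut of $x'$ and $N\ge48$, then
$$
\sum_{x:\ x^y=x',\ 0<g_y(x)<N/2}L(x)\ \ge\ \frac{\sqrt N}{28}\,L(x'). \tag{2}
$$
Fix $\beta$, and let $\ell$ be the product of the noncrossing factors of $p_\beta(x')$. It is unchanged when $\beta$ is replaced by $\beta+ty$. Under $\beta+ty$, the slack $g_y$ is a sum of independent Bernoulli variables with coefficients $1$ or $2$, so its variance is at most twice its mean. As $t$ varies, the mean takes every value in $(0,N)$.

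For each integer $1\le j\le\sqrt{N/48}$, choose $t_j$ giving mean $16j^2$. By Chebyshev's inequality, $|g_y-16j^2|<8j$ has probability at least $1/2$ under $\beta+t_jy$. These intervals are disjoint and lie in $(0,N/2)$. Using $L(x)\ge p_{\beta+t_jy}(x)$ on the $j$th interval, the sum in (2) is at least $\frac12\lfloor\sqrt{N/48}\rfloor\,\ell\ge\sqrt N\,\ell/28$. The supremum over $\beta$ gives (2).

If the term $x=x'$ is included in the sum, (2) also holds trivially for $N<48$.

*Step 4: Summation.* Sum (2), with $x=x'$ included, over the balanced pairs. Steps 1 and 2 bound the expected number of cuts by $2\cdot28\cdot4n/\sqrt N=\lambda$. Summing only over cuts of size one gives $2nZ_{n-1}\le56Z_n/\sqrt N$.

Now let $N\ge48$ and let $x$ occur in (2). A dyad carrying an upset has $0<x_e<N$. Hence $\mathcal C(x)$ is contained in $\mathcal C(x')$ and in a hyperplane $\{u_e=0\}$ that misses $y$, so $\kappa(x)\le\kappa(x')-1$. Multiply (2) by $q^{\kappa(x')-1}$ and sum as before. Since $x'$ has at least $\kappa(x')$ cuts, we get $\mathbb E_Q[\kappa q^{\kappa-1}]\le\lambda\,\mathbb E_Qq^\kappa$. ∎

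The next lemma is a version of the usual comparison between a maximized likelihood and a mixture [see, e.g., Kakade and Ng (2005)].

**Lemma 7.1.** *Let $U=[-\frac12,\frac12]^n$ and let $\Theta$ be a translate of $U$. If $-\nabla^2\log p_\beta\preceq\mathrm J$ on $\Theta+U$, then*
$$
\sum_x\sup_{\beta\in\Theta}p_\beta(x)\le C^n\det(\mathrm I+\mathrm J)^{1/2}.
$$

**Proof.** Let $m=\int_U\mathrm e^{-u^\top\mathrm Ju/2}du$. For $\beta\in\Theta$ and $u\in U$, the Hessian bound and the arithmetic-geometric mean inequality give $p_{\beta+u}(x)+p_{\beta-u}(x)\ge2p_\beta(x)\mathrm e^{-u^\top\mathrm Ju/2}$. Thus $m\sup_\Theta p_\beta(x)\le\int_{\Theta+U}p_\beta(x)\,d\beta$, and the sum in question is at most $2^n/m$.

By the inequality of Anderson (1955), the integral of an even log-concave function over a translate of $U$ is at most its integral over $U$. Therefore
$$
(2\pi)^{n/2}\det(\mathrm I+\mathrm J)^{-1/2}\le m\sum_{v\in\mathbb Z^n}\max_{u\in v+U}\mathrm e^{-\|u\|_2^2/2}\le C^nm .\qquad∎
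$$

**Proof of Lemma 5.2.** *Step 1: Cubes.* A choice of levels, signs and gaps confines $\beta$ to a unit cube. Put
$$
m_a=|V_a|,\qquad \Lambda_a=\sum_bm_b\,\mathrm e^{-|a-b|/2},\qquad\text{so that}\quad \sum_a\Lambda_a\le5n .
$$
Let $e$ join $V_b$ to $V_{b'}$, with $b\le b'$. If its endpoints have opposite signs, put $D_e=b'-b$ and say that $e$ *spans* the indices $a\in(b,b']$. If they have equal signs, put $D_e=b+b'$ and say that $e$ spans the indices $a\le b'$.

All gaps except possibly $\gamma_1$ are at least one, so $|\beta_e|\ge D_e-2$ on the cube. If $e$ spans $a$, then moreover $|\beta_e|\ge\gamma_a+D_e-3$ and $D_e\ge|a-b|+|a-b'|$. Consequently,
$$
\sum_{e\ni i}(D_e+2)\mathrm e^{-|\beta_e|}\le C\Lambda_a\quad(i\in V_a),\qquad \sum_{e\text{ spans }a}(D_e+2)\mathrm e^{-|\beta_e|}\le C\Lambda_a^2\,\mathrm e^{-\gamma_a}. \tag{3}
$$

Let $t\ge2$ be an integer, to be chosen later. Call level $a$ *pure* if $a>t$ and all nodes in the levels $b$ with $|b-a|\le t$ have the same sign. Every dyad meeting a pure level has $D_e>t$, so
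$$
\sum_{e\ni i}\mathrm e^{-|\beta_e|}\le \mathrm e^{2-t/2}\Lambda_a\qquad(i\in V_a,\ a\text{ pure}). \tag{4}
$$
Let $P$ be the number of pure levels and $\eta=\min(1,N^{-1}+\mathrm e^{-t/2})$. The constants $C$ in Steps 2 and 3 do not depend on $t$.

*Step 2: Truncating the gaps.* Replace each $\gamma_a$ by
$$
\tilde\gamma_a=\min\{\gamma_a,\ \lceil\log(N\Lambda_a^2)\rceil+1\},
$$
keeping the levels, the signs and the fractional parts of the $r_i$. This turns $\beta$ into a vector $\tilde\beta$ with $\tilde\beta_e$ between $0$ and $\beta_e$. Hence $f_{\beta_e}(z)\le(1+\mathrm e^{-|\tilde\beta_e|})^Nf_{\tilde\beta_e}(z)$ for every $z$.

Only dyads spanning a truncated gap are affected. The second bound in (3), applied to $\tilde\beta$, therefore gives $p_\beta(x)\le C^np_{\tilde\beta}(x)$. By (1), it is enough to consider cubes with truncated gaps.

*Step 3: The weight of a cube.* Let $\beta^\circ$ be a corner of such a cube. Lemma 7.1 applies with
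$$
u^\top\mathrm Ju=\mathrm e^3N\sum_e\mathrm e^{-|\beta^\circ_e|}u_e^2.
$$
We bound the determinant in two ways.

Choose a node $i_a$ in each level and write $v_i=s_iu_i$. Define the linear forms $\xi_i=v_i-v_{i_a}$ for $i\in V_a\setminus\{i_a\}$, and $\xi'_a=v_{i_a}-v_{i_{a-1}}$, with $v_{i_0}=0$. Each $u_e$ is a combination of at most $D_e+2$ of these forms, with coefficients at most $2$ in absolute value. The forms used are those of its endpoints and of the indices it spans. By the Cauchy–Schwarz inequality and (3),
$$
u^\top\mathrm Ju\le CN\sum_a\Bigl(\Lambda_a\sum_{i\in V_a\setminus\{i_a\}}\xi_i^2+\Lambda_a^2\,\mathrm e^{-\tilde\gamma_a}(\xi'_a)^2\Bigr).
$$
There are $n$ forms, each of squared norm at most $2$, and $N\Lambda_a^2\mathrm e^{-\tilde\gamma_a}\ge \mathrm e^{-2}$. The identity $\det(\mathrm I+\mathrm X^\top\mathrm X)=\det(\mathrm I+\mathrm X\mathrm X^\top)$ and Hadamard's inequality give
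$$
\det(\mathrm I+\mathrm J)\le(CN)^n\prod_a\Lambda_a^{m_a+1}\mathrm e^{-\tilde\gamma_a}.
$$
Hadamard's inequality applied directly, with (3) and (4), gives
$$
\det(\mathrm I+\mathrm J)\le(CN)^n\,\eta^{P}\prod_a\Lambda_a^{m_a}.
$$
Take the geometric mean of these bounds and use $\Lambda_a^{m_a+1}\le m_a^{m_a}\mathrm e^{2\Lambda_a}$. The cube then contributes at most
$$
(C\sqrt N)^n\,\eta^{P/4}\prod_am_a^{m_a/2}\mathrm e^{-\tilde\gamma_a/4}.
$$

There are at most $4^n$ choices of the signs and of $(m_a)$, and at most $n!\,\mathrm e^n\prod_am_a^{-m_a}$ choices of levels with these sizes. By convexity, $\prod_am_a^{m_a}\ge(n/M)^n$. The sum of $\prod_a\mathrm e^{-\tilde\gamma_a/8}$ over all choices of gaps is at most $C^n$. It follows that the samples for which $\beta(x)$ has $M\le\mu n$, $P\ge P_0$ and $\sum_a\tilde\gamma_a\ge\Gamma$ have weight at most
$$
n!\,(C\sqrt N)^n\,\mu^{n/2}\,\eta^{P_0/4}\,\mathrm e^{-\Gamma/8}.
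$$
The choice $\mu=1$, $P_0=\Gamma=0$ proves the bound on $Z_n$.

Lemma 5.1 and $Z_2\ge1$ give, for $N\le \mathrm e^n$,
$$
Z_n\ge\tfrac12\,n!\,(\sqrt N/28)^{n-2}\ge n!\,(c\sqrt N)^n. \tag{5}
$$
Hence, for an absolute constant $C_1$,
$$
Q\Bigl(M\le\mu n,\ P\ge P_0,\ \sum_a\tilde\gamma_a\ge\Gamma\Bigr)\le C_1^n\,\mu^{n/2}\,\eta^{P_0/4}\,\mathrm e^{-\Gamma/8}. \tag{6}
$$

*Step 4: The signs change often.* By (6), we can fix $\mu>0$ so that $M>\mu n$ except with probability $\mathrm e^{-n}$. We can then fix $N_1$ and $t_1$ so that, for $N\ge N_1$ and $t\ge t_1$, we have $P<\mu n/2$ except with probability $\mathrm e^{-n}$. Finally, fix $t\ge t_1$ with $N_1\mathrm e^{2-t/2}\cdot50/\mu\le1/4$.

For $N<N_1$ we bound $P$ using the integrality of the degrees. Suppose that levels $a$ and $a+1$ are pure and $\Lambda_a,\Lambda_{a+1}\le50/\mu$. Take $i\in V_a$ and $j\in V_{a+1}$. For every other node $l$, the numbers $\beta_i+\beta_l$ and $\beta_j+\beta_l$ have the same sign. By (4), the expected degrees of $i$ and $j$ are within $1/4$ of the same integer. Then (1) gives $d_i(x)=d_j(x)$, so $\beta_i=\beta_j$, a contradiction. At most $\mu n/10$ levels have $\Lambda_a>50/\mu$, so $P\le(M+1)/2+\mu n/10$.

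In both cases, except with probability $2\mathrm e^{-n}$, at least $\mu n/3$ levels are not pure. Call an index $a<M$ *mixed* if $V_a\cup V_{a+1}$ contains both signs. A level that is not pure is among the first $t$ or is within $t+1$ of a mixed index. Thus, for an absolute $\varepsilon>0$, there are mixed indices $a_1<\dots<a_\ell$ with $\ell\ge\varepsilon n$ and $a_{j+1}\ge a_j+2$.

*Step 5: Regular indices.* Divide the levels into consecutive groups numbered $0,\dots,\ell$, where group $j\ge1$ starts at level $a_j$. Every group $j\ge1$ contains both signs. Let $w_j$ be the number of nodes in group $j$, and put $A'=12/\varepsilon$.

By the Hardy–Littlewood maximal inequality on $\mathbb Z$, all but $3n/A'\le\ell/4$ values of $j$ satisfy
$$
\sum_{|j'-j|\le k'}w_{j'}\le A'(2k'+1)\qquad\text{for all }k'\ge0 .
$$
At least $\ell/5$ such values lie in $[\ell/4,3\ell/4]$. Take one of them, put $a=a_j$, and let $A=\lceil6A'\rceil$.

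A node of depth at most $k$ lies within $k$ groups of group $j$, which gives (R1). For $A\le k\le n/A$, let $k'=\lfloor k/(3A')\rfloor$, so that $k/A\le k'<\ell/4$. The $k'$ nearest groups on either side contain at most $k$ nodes, and hence at most $k$ levels. Each of these groups contains both signs. This gives (R2).

It remains to arrange (R3) when $N\ge \mathrm e^K$. In that case $\gamma_a>K$ implies $\tilde\gamma_a>K$. By (6), if $K$ is a large enough constant, then except with probability $\mathrm e^{-n}$ at most $\varepsilon n/\{10(2A+1)\}$ gaps exceed $K$. Discard the indices within $A$ of such a gap. At least $\varepsilon n/10$ indices remain, and they satisfy (R3). ∎

The next lemma bounds the cost of adding one dyad to a likelihood.

**Lemma 7.2.** *Let $\Theta\subset\mathbb R^n$ be compact and convex, let $F$ be smooth and positive, and let $e$ be a dyad. Then*
$$
\sum_{z=0}^N\max_{\beta\in\Theta}F(\beta)f_{\beta_e}(z)\le(1+\omega)\max_\Theta F
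$$
*holds with each of the following values of $\omega$:*

(a) $\omega=\pi\sqrt N$, *always*;

(b) $\omega=2\sqrt{N\mathrm e^{-\theta_0}}$, *if $\beta_e\ge\theta_0$ on $\Theta$, or $\beta_e\le-\theta_0$ on $\Theta$*;

(c) $\omega=C\sqrt\eta$, *if $-u^\top\nabla^2\log F(\beta)\,u\ge\eta^{-1}N\sigma'(\beta_e)u_e^2$ for all $\beta\in\Theta$ and $u\in\mathbb R^n$.*

**Proof.** Let $\beta^*$ maximize $F$ on $\Theta$, put $\theta^*=\beta^*_e$, and let $I$ be the range of $\beta_e$ on $\Theta$. Suppose that $F(\beta)\le F(\beta^*)\chi(\beta_e)$ on $\Theta$, where $\chi(\theta^*)=1$ and $\chi$ is nonincreasing as its argument moves away from $\theta^*$. For $\theta\in I$,
$$
\chi(\theta)f_\theta(z)\le f_{\theta^*}(z)+\int_I\chi(t)\,|\partial_tf_t(z)|\,dt .
$$
Since $\sum_z|\partial_tf_t(z)|=\sum_z|z-N\sigma(t)|f_t(z)\le\sqrt{N\sigma'(t)}$, we may take $\omega=\sqrt N\int_I\chi\sqrt{\sigma'}$. The function $\phi=2\arcsin\sqrt\sigma$ has derivative $\sqrt{\sigma'}$, so $\chi=1$ gives (a). It also gives (b), because $\sigma'(t)\le \mathrm e^{-|t|}$.

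In case (c), the function $\log F(\beta)+\eta^{-1}N\log(1+\mathrm e^{\beta_e})$ is concave on $\Theta$. Also $\nabla\log F(\beta^*)^\top(\beta-\beta^*)\le0$ on $\Theta$. Together these give
$$
F(\beta)\le F(\beta^*)\exp\{-\eta^{-1}N\,\mathrm{KL}(\theta^*,\beta_e)\},
$$
where KL is the Kullback–Leibler divergence between the Bernoulli laws with these log-odds. It is at least their squared Hellinger distance, which is
$$
2-2\cos\tfrac12\{\phi(\beta_e)-\phi(\theta^*)\}\ \ge\ c\,\{\phi(\beta_e)-\phi(\theta^*)\}^2 .
$$
Take $\chi=\exp[-c\eta^{-1}N\{\phi-\phi(\theta^*)\}^2]$ and integrate with respect to $\phi$. ∎

**Proof of Lemma 5.3.** Let $\mathcal X=\mathcal X(x',y)$ be nonempty. For $x\in\mathcal X$, we take depths, distances and signs from $\beta=\beta(x)$ and the index that defines $y$. These may vary with $x$. In contrast, the *heights* $H_i=1+h_i$ depend only on $(x',y)$.

*Step 1: Heights are comparable to depths.* From the definitions,
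$$
\Delta_i\ge\delta_i-1,\qquad \Delta_j-\Delta_i\ge\delta_j-\delta_i-1\quad\text{if $i,j$ are on the same side and }\delta_j>\delta_i. \tag{7}
$$
A crossing dyad $e=\{i,j\}$ has $\operatorname{sign}(y_e)\beta_e=|\beta_e|\ge\Delta_i+\Delta_j$, with equality if $s_i\ne s_j$. By (R1), $\mathbb E_\beta g_y\le2N(\sum_i\mathrm e^{-\Delta_i})^2\le CN$. By (1), also $g_y(x)\le CN$. Using (1) again, the total count on the noncrossing dyads at any node differs from its mean under $\beta$ by at most $CN$.

It follows that, for an upper node $i$, the number $h_i$ is within $C$ of $\sum_j\sigma(\Delta_i-\Delta_j)$, where $j$ runs over the nodes on the same side with the opposite sign. For a lower node the same holds for $h_i^{s_i}$, with additional terms $\sigma(-r_i-r_j)\le\sigma(\Delta_i-\Delta_j)$ from the lower nodes of the same sign.

By (R1) and (7), these sums are at most $C\delta_i$. Nodes of opposite sign and smaller depth contribute at least $1/2$ each, so by (R2) and $\delta_i\le n$ the sums are at least $c\delta_i-C$. For a lower node, (R2) also gives $h_i^{-s_i}\ge cn-C$, since each other lower node of sign $s_i$ contributes at least $1/2$ to its mean.

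Hence there are absolute constants $B\ge1$ and $c_0\in(0,1/A)$ such that, for all $x\in\mathcal X$,
$$
\delta_i/B\le H_i\le B\delta_i,\qquad |\{i:H_i\le k\}|\le ABk\quad(k\ge1), \tag{8}
$$
and every lower node with $H_i\le c_0n$ has $h_i^{s_i}<h_i^{-s_i}$. In particular, a node of height at most $c_0n$ has the same sign for all $x\in\mathcal X$.

*Step 2: Two kinds of crossing dyads.* By (R2), each $x\in\mathcal X$ has four *base nodes* of depth at most $A$: a node $k_1\in T$, a node $k_2\in S$, a negative node $k_3\in R$ and a positive node $k_4\in R$. By (8) there are at most $C$ possible quadruples. After splitting $\mathcal X$ into at most $C$ classes, we may assume that the base nodes are the same for all $x\in\mathcal X$. The path $k_1k_2k_3k_4$ alternates in sign, and its only crossing dyad is the *bridge* $e_0=\{k_2,k_3\}$.

Call a crossing dyad $e=\{i,j\}$ *local* if $H_i,H_j\le c_0n$ and $s_i\ne s_j$, and in that case put $H_e=\max(H_i,H_j)$. For the other crossing dyads put $H_e=n$. By (8), at most $Ck^2$ crossing dyads have $H_e\le k$.

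We claim that each crossing dyad $e\ne e_0$ can be assigned one of two kinds, with the stated inequality holding at $\beta=\beta(x)$ for all $x\in\mathcal X$.

- A *rare* dyad satisfies $\operatorname{sign}(y_e)\beta_e\ge\log N+cH_e-C$.
- A *bypassed* dyad is local, and its endpoints are joined by a fixed walk of at most six steps that alternates in sign. Each step $e'$ is noncrossing or is the bridge, and
$$
|\beta_{e'}|\le\operatorname{sign}(y_e)\beta_e-cH_e+C. \tag{9}
$$

By (R1) and (R2), some lower node has depth at least $cn$, so $\zeta_a\ge cn$. Together with (7) and (8), this shows that a crossing dyad that is not local has $|\beta_e|\ge cn$. It is therefore rare, provided the constant in the hypothesis $N\le \mathrm e^{cn}$ is small enough. If $N<\mathrm e^K$, the local dyads are rare as well, because $|\beta_e|\ge H_e/B-1$.

Now let $N\ge \mathrm e^K$, so that by (R3) the base nodes have distance at most $C$. Let $e=\{i,j\}$ be local, with $H_i=H_e$. Put $k=\lfloor H_e/(4B^3)\rfloor$, and suppose first that $k\ge A$.

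Apply (R2) to one member of $\mathcal X$. It gives at least $k/A$ nodes on the side of $i$ with sign $-s_i$ and height at most $Bk$. By (8) the highest of them, say $l$, has $cH_e\le H_l\le H_e/(4B^2)$. For every $x\in\mathcal X$ we then have $\delta_l\le\delta_i/4$, and so
$$
\Delta_l\ge cH_e-1,\qquad \Delta_i-\Delta_l\ge cH_e-1 .
$$
Walk from $i$ to $l$, and then to the base node of sign $s_i$ on the same side. Continue along the base path to the base node of sign $-s_j$ on the side of $j$, and end at $j$. The values of $|\beta_{e'}|$ on these four stages are at most $\Delta_i-\Delta_l$, $\Delta_l+C$, $C$ and $\Delta_j+C$. Since $|\beta_e|=\Delta_i+\Delta_j$, this proves (9).

If $k<A$, then $H_e\le C$, and the same walk with $l$ omitted satisfies (9).

*Step 3: Summing over the crossing counts.* Let $\Theta$ be the convex hull of $\{\beta(x):x\in\mathcal X\}$. The inequalities of Step 2 are convex constraints, so they hold on $\Theta$. Let $F_0(\beta)$ be the product of the noncrossing factors of $p_\beta(x')$. By Lemma 4.1(b), $F_0\le L(x')$.

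Multiply $F_0$ by the factors of the crossing dyads one at a time, starting with the bridge, and apply Lemma 7.2 each time. The bridge costs a factor $1+\pi\sqrt N$. A rare dyad costs $1+C\mathrm e^{-cH_e}$, by part (b).

The walk of a bypassed dyad has odd length, so $u_e$ is the alternating sum of the $u_{e'}$ along it. By (9),
$$
\sigma'(\beta_e)u_e^2\le C\mathrm e^{-cH_e}\sum_{e'}\sigma'(\beta_{e'})u_{e'}^2 .
$$
The factors of the dyads $e'$ are already present, and all factors are log-concave. Thus part (c) applies, and the cost is again $1+C\mathrm e^{-cH_e}$. As $\sum_e\mathrm e^{-cH_e}\le C$, we conclude from (1) that
$$
\sum_{x\in\mathcal X}L(x)\le C\sqrt N\,L(x'). \tag{10}
$$

*Step 4: Critical upsets.* Call $e$ *critical* if it is rare, or if it is bypassed and its walk has a noncrossing step outside $\mathcal F(x')$. We claim that, for critical $e$,
$$
\sum_{x\in\mathcal X:\ e\text{ carries an upset}}L(x)\le C\mathrm e^{-cH_e}\sqrt N\,L(x'). \tag{11}
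$$
The probability of exactly $z$ upsets on $e$ is at most $w^z/z!$, where $w=N\mathrm e^{-|\beta_e|}$. If $e$ is rare, then $w\le C\mathrm e^{-cH_e}$ on $\Theta$. Summing over $z\ge1$ and repeating Step 3 without $e$ gives (11).

Suppose instead that $e$ is bypassed, with a noncrossing step $e'\notin\mathcal F(x')$. Then $x'_{e'}\in\{0,N\}$, and by (9),
$$
f_{\beta_{e'}}(x'_{e'})^{1/2}\le\exp(-\tfrac14N\mathrm e^{-|\beta_{e'}|})\le \mathrm e^{-mw},\qquad m=c\,\mathrm e^{cH_e}.
$$
If $m<2$, then $H_e\le C$ and (11) follows from (10). Otherwise,
$$
\sum_{z\ge1}\ \sup_{w>0}\frac{w^z\mathrm e^{-mw}}{z!}\le\sum_{z\ge1}m^{-z}\le\frac2m .
$$
Now repeat Step 3 without $e$, and with the factor of $e'$ in $F_0$ replaced by its square root. This at most halves the Hessian bounds. The modified $F_0$ is still at most $L(x')$, by Lemma 4.1(b) and because $e'\notin\mathcal F(x')$. This proves (11).

*Step 5: The change in codimension.* Let $H(x)$ be the maximum of $AB$ and of the values $H_e$ over the critical dyads that carry an upset in $x$. We claim that
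$$
\kappa(x')-\kappa(x)\le CH(x). \tag{12}
$$
This is trivial if $H(x)=n$. Otherwise $H(x)\le c_0n$, and every upset is on a local dyad. The set $W=\{k:H_k\le H(x)\}$ contains the base nodes and has at most $CH(x)$ elements.

By Lemma 4.1(a), there is $u\in\mathcal C(x')$ with $\nu(u)=\kappa(x')$ and $\|u-y\|_\infty<1/3$. Let $v_-$ and $v_+$ be the minimum and maximum of $s_ku_k$ over $k\in W$. The minimum is attained at a lower node and the maximum at an upper node, and $|v_-|<v_+$.

Every endpoint $i$ of a dyad carrying an upset has $s_iu_i\in[v_-,v_+]$. If the dyad is critical or is the bridge, this holds because $i\in W$. Otherwise the walk joins $i$ to a base node $k$ through dyads of $\mathcal F(x')$ with endpoints of opposite signs, so $s_iu_i=s_ku_k$.

Let $\varphi$ be the odd function whose value at $t\ge0$ is the length of $[0,t]\setminus[v_-,v_+]$. It is nondecreasing, and it is constant on $[v_-,v_+]$. Hence $\varphi(u)\in\mathcal C(x')$, and $\varphi(u)_e=0$ on every dyad where $x$ and $x'$ differ. Therefore $\varphi(u)\in\mathcal C(x)$, and
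$$
\kappa(x)\ge\nu(\varphi(u))\ge\kappa(x')-2-|\{l:\ v_-<|u_l|<v_+\}| .
$$
To count the last set, note that $u_k>u_l$ implies $x'_{kj}\ge x'_{lj}$ for all $j\ne k,l$. Indeed, $x'_{lj}>0$ gives $u_l+u_j\ge0$, hence $u_k+u_j>0$ and $x'_{kj}=N$.

Let $v_+$ be attained at $k$. By symmetry assume $k\in S$, and let $l$ be an upper node with $|u_l|<v_+$. If $l\in S$, then $h_l\le h_k$, so $l\in W$. If $l\in T$, then $x'_{kl}=N$, so $l$ contributes $1$ to $h_k$.

Now let $v_-$ be attained at $k$. By symmetry assume $s_k=1$, so that $h_k=h_k^+$, and let $l\neq k$ be a lower node with $|u_l|>v_-$. If $u_l>v_-$, then $h_l^+\le h_k^+$, so $l\in W$. Otherwise $u_l<-v_-$ and $x'_{kl}=0$, so $l$ contributes $1$ to $h_k^+$.

The set thus has at most $|W|+2H(x)$ elements, which proves (12).

*Step 6: Conclusion.* By (10), (11) and (12),
$$
\sum_{x\in\mathcal X}L(x)q^{\kappa(x)}\le C\sqrt N\,L(x')\,q^{\kappa(x')}\Bigl(q^{-C}+\sum_{e\text{ critical}}\mathrm e^{-cH_e}q^{-CH_e}\Bigr).
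$$
The last factor is bounded for $q_0\le q\le1$ if $q_0$ is close enough to one. This is the first assertion.

For the second, consider the cuts $y$ of $x'$ with $\mathcal X(x',y)\ne\varnothing$. Each is proper, and by (8) each has at most $C$ nodes with $h_i=0$. By Lemma 4.1(c), each is nested with all but at most $3^C$ of the others. A greedy selection therefore yields a fixed proportion of them that are pairwise nested. Distinct pairwise nested cuts are linearly independent, so at most $\kappa(x')$ are selected. ∎

**Proof of Theorem 3.1.** Part (iii) follows from Lemma 5.2 and (5). The upper bound in (ii) follows from Lemmas 4.1(a) and 5.1.

We next prove the lower bound in (i). For $N\ge48$, integrating $G'\le\lambda G$ over $[0,1]$ gives $G(0)\ge \mathrm e^{-\lambda}$.

For $N<48$ we use a construction. Put $\beta_k=(-1)^kk$ and start from the sample with counts $N\mathbf 1\{\beta_e>0\}$. Let $x$ be obtained by reversing one trial on $\{1,3\}$ and one on each dyad $\{k,k+1\}$. Since $\sum_e\mathrm e^{-|\beta_e|}\le Cn$, we have $L(x)\ge p_\beta(x)\ge c^n$.

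Let $u\in\mathcal C(x)$ and $v_k=(-1)^ku_k$. The dyads $\{k,k+1\}$ give $v_{k+1}\le v_k$, and the dyads $\{k,k+3\}$ give $v_{k+3}\ge v_k$. So $v$ is constant. The dyads $\{1,3\}$ and $\{2,4\}$ give $v_1+v_3\le0\le v_2+v_4$, so $v=0$ and the MLE exists.

The starting sample takes each degree at most twice, and the reversals change each degree by at most $3$. So $x$ takes each degree at most $14$ times, and it has at least $n!/14^n$ distinct relabelings. By the upper bound in (iii), $G(0)\ge c^n$, as required.

Finally, put $\theta=3\mathrm e^{-n}$ and sum the inequality of Lemma 5.3 over all pairs $(x',y)$. Each sample $x$ appears once for each regular index of $\beta(x)$. By Lemma 5.2, for $q_0\le q\le1$,
$$
cn\{G(q)-\theta\}\le C\sqrt N\,\mathbb E_Q[\kappa q^\kappa]\le C\sqrt N\,G'(q).
$$
Integrating gives $G(q_0)\le\theta+(1-\theta)z^2$, where $z=\mathrm e^{-cn/\sqrt N}$ and we may assume $c\le1/2$. For large $n$ we have $\theta\le z/(1+z)$, which implies $\theta+(1-\theta)z^2\le z$. Thus
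$$
\mathbb E_Q\,q_0^{\kappa}\le \mathrm e^{-cn/\sqrt N}. \tag{13}
$$
This gives the upper bound in (i) and, by Jensen's inequality, the lower bound in (ii). ∎

**Proof of Theorem 3.3.** All generating functions below are exponential and count objects with weight $L$. Let $\mathcal Z(z)=\sum_nZ_nz^n/n!$, with $Z_0=Z_1=1$. By Theorem 3.1(iii), its radius of convergence $\rho$ is positive and finite.

Call a node *full* if all its counts are $N$, and *empty* if they are all $0$. Deleting the full nodes preserves $L$ and leaves a sample with no full node. So the samples with no full node have generating function $\mathrm e^{-z}\mathcal Z$, and the same holds for empty nodes. Only the sample on one node has both a full and an empty node. Hence the samples with neither have generating function $(2\mathrm e^{-z}-1)\mathcal Z+z$.

Let $y$ be a proper cut of size at least two. Call its upper piece, which consists of $S$, $T$ and the counts on $S\times T$, a *block* if no other cut is obtained by setting coordinates of $y$ to zero. This property depends only on the piece.

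No node of a block has $h_i=0$, since otherwise $y_i$ could be set to zero. By Lemma 4.1(c), $y$ is then nested with every proper cut, so it is the unique smallest proper cut. In particular, the sample has no full or empty node. Conversely, if a sample has a proper cut and no full or empty node, then a proper cut of minimal size defines a block.

Let $\mathcal B$ be the generating function of the blocks, and $\mathcal D$ that of the samples on at least two nodes with no proper cut. By Lemma 4.1(b),
$$
(2\mathrm e^{-z}-1)\mathcal Z+z=1+\mathcal D+\mathcal B\,(\mathcal Z-1).
$$
Equivalently,
$$
\Phi\,\mathcal Z=1-z+\mathcal D-\mathcal B,\qquad \Phi(z)=2\mathrm e^{-z}-1-\mathcal B(z). \tag{14}
$$

By Lemma 4.1(a), a sample with no proper cut has $\kappa\le1$. A block placed above a single node gives a sample with exactly one proper cut, and hence with $\kappa\le2$. By (13), $Q(\kappa\le2)$ is exponentially small in $n$. Therefore $\mathcal B$ and $\mathcal D$ converge in a disc of radius larger than $\rho$, and by (14) $\mathcal Z$ is meromorphic in that disc.

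A power series with nonnegative coefficients is singular at its radius of convergence [Pringsheim's theorem; Flajolet and Sedgewick (2009), Theorem IV.6]. So $\rho$ is a pole of $\mathcal Z$, and $\Phi(\rho)=0$. Write $\mathrm e^z\Phi=1-\Psi$, where $\Psi=\mathrm e^z(1+\mathcal B)-1$. This series has no constant term and a positive coefficient in every positive degree. Hence $\rho$ is a simple zero of $\Phi$, and it is the only zero with $|z|\le\rho$.

Subtracting the simple pole from $\mathcal Z$ leaves a function that is analytic in a larger disc. This gives the formula for $Z_n$, with $\rho_N=\rho$. The $2\times2$ table with $N$ on the diagonal and $0$ elsewhere is a block, so $\mathcal B(\rho)>0$ and $\rho<\log2$.

Let $\mathcal Z^*$, $\mathcal B^*$ and $\mathcal D^*$ be the same series with weights $L\cdot|\mathcal F|$. The last two again converge beyond $\rho$. Since $|\mathcal F|$ is additive over the pieces, the same decomposition gives
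$$
\Phi\,\mathcal Z^*=\mathcal D^*+\mathcal B^*(\mathcal Z-1).
$$
All four dyads of the $2\times2$ block belong to its facial set, so $\mathcal B^*(\rho)>0$. Thus $\mathcal Z^*$ has a double pole at $\rho$ and no other singularity with $|z|\le\rho$. Comparing its coefficients with those of $\mathcal Z$ gives $\mathbb E_Q|\mathcal F|=\tau_Nn+O(1)$, where $\tau_N=-\mathcal B^*(\rho)/\{\rho\,\Phi'(\rho)\}>0$. ∎

## References

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* **6** 170–176.

Barvinok, A. and Hartigan, J. A. (2013). The number of graphs and a random graph with a given degree sequence. *Random Structures Algorithms* **42** 301–348.

Beissinger, J. S. and Peled, U. N. (1987). Enumeration of labelled threshold graphs and a theorem of Frobenius involving Eulerian polynomials. *Graphs Combin.* **3** 213–219.

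Chardon, H., Pathak, R. and Zhivotovskiy, N. (2026). Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507.

Chatterjee, S., Diaconis, P. and Sly, A. (2011). Random graphs with a given degree sequence. *Ann. Appl. Probab.* **21** 1400–1435.

Chayes, J. T. and Chayes, L. (1986). Ornstein–Zernike behavior for self-avoiding walks at all noncritical temperatures. *Comm. Math. Phys.* **105** 221–238.

Dowty, J. G. (2014). Volumes of logistic regression models with applications to model selection. arXiv:1408.0881.

Flajolet, P. and Sedgewick, R. (2009). *Analytic Combinatorics*. Cambridge Univ. Press.

Giuffrida, F., Squartini, T., Grünwald, P. and Garlaschelli, D. (2023). Description length of canonical and microcanonical models. arXiv:2307.05645.

Grünwald, P. (2007). *The Minimum Description Length Principle*. MIT Press.

Issa, I., Wagner, A. B. and Kamath, S. (2020). An operational approach to information leakage. *IEEE Trans. Inform. Theory* **66** 1625–1657.

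Kakade, S. M. and Ng, A. Y. (2005). Online bounds for Bayesian algorithms. In *Advances in Neural Information Processing Systems* **17**.

Karwa, V. and Slavković, A. (2016). Inference using noisy degrees: Differentially private β-model and synthetic graphs. *Ann. Statist.* **44** 87–112.

Kesten, H. (1963). On the number of self-avoiding walks. *J. Math. Phys.* **4** 960–969.

Rinaldo, A., Petrović, S. and Fienberg, S. E. (2013). Maximum likelihood estimation in the β-model. *Ann. Statist.* **41** 1085–1110.

Rissanen, J. (1996). Fisher information and stochastic complexity. *IEEE Trans. Inform. Theory* **42** 40–47.

Shtarkov, Y. M. (1987). Universal sequential coding of single messages. *Probl. Inf. Transm.* **23** 175–186.

Stanley, R. P. (1991). A zonotope associated with graphical degree sequences. In *Applied Geometry and Discrete Mathematics* 555–570. Amer. Math. Soc.

Tyshkevich, R. (2000). Decomposition of graphical sequences and unigraphs. *Discrete Math.* **220** 201–238.

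Vojnović, M. and Wang, Y. (2026). On maximum likelihood estimation in the β-model for random hypergraphs. arXiv:2610.34443.

Yan, T. and Xu, J. (2013). A central limit theorem in the β-model for undirected random graphs with a diverging number of vertices. *Biometrika* **100** 519–524.
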